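# A Short Proof of the Oracle Property of the Double Screening Prior Adaptive Lasso for Multivariate Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double screening prior adaptive lasso (DSPAL) of Chen and Zhou (2023) chooses adjustment covariates when the treatment is a continuous vector. Their main theorem says that it discards instrumental and spurious variables and otherwise behaves like maximum likelihood. We prove this directly from the first-order conditions of the estimator. The Cauchy–Schwarz inequality removes the unwanted covariates, and an exact identity compares what remains with least squares. No likelihood expansion, argmin theorem or preliminary consistency result is needed. The printed statement is false if read literally, so we make explicit three conditions on which its original proof relies, and show by counterexamples that none can simply be dropped. Under these conditions we obtain the whole conclusion, with a weaker tuning requirement, explicit rates and exact recovery of the target set. The argument extends to ultra-high dimensional covariates. We also give a corrected form of the accompanying screening theorem.

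**Keywords**: adaptive lasso; covariate selection; generalised covariance measure; oracle property

## 1 Introduction

An observational estimate of a causal effect depends on which covariates are adjusted for. The candidates are usually sorted into four groups:

1. instruments, which act on the outcome only through the treatment;
2. confounders, which act on both;
3. outcome predictors, which act on the outcome alone;
4. spurious variables, which act on neither.

Omitting a confounder causes bias, and keeping an instrument can increase variance. The target set $\mathcal A$ therefore consists of the confounders and outcome predictors.

Several procedures seek $\mathcal A$ by putting outcome information into the weights of the adaptive lasso (Zou (2006)). For a binary treatment, Shortreed and Ertefaie (2017) took the weights from an outcome regression, and Tang et al. (2020) combined model-free weights with screening. For multivariate continuous treatments, Chen and Zhou (2023) proposed DSPAL, whose weights come from the generalised covariance measure of Shah and Peters (2020). Its oracle property, their Theorem 2, is the subject of this paper.

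The proofs of such results that we know are local. Chen and Zhou expand the criterion on the scale $n^{-1/2}$, pass to a limiting argmin, and then apply the mean value theorem twice to obtain sparsity. Baldé (2023) follows the same route for a binary treatment. For a nonconvex mixed-effects criterion, Nakashima et al. (2026) first construct a root-$n$ consistent local minimiser. They later use the first-order conditions to show that the penalty has a negligible effect on the score.

Here the first-order conditions do all the work. The fitted precision matrix is the inverse of the residual covariance, so the score stays bounded wherever the estimator lies. A coefficient with a diverging penalty must therefore vanish, and the remaining equations can be rearranged into an exact formula. The ingredients have precedents. Self-normalised scores are familiar from the square-root lasso (Belloni et al. (2011); van de Geer and Stucky (2015)), and solving the lasso equations on a given support is standard (Zhao and Yu (2006)). Our analysis of the weights uses the residual decomposition and conditioning argument of Shah and Peters. No result of Chen and Zhou is used.

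Section 2 fixes the setting and Section 3 recalls the estimator. Section 4 states the results, Section 5 gives the counterexamples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation and Assumptions

We observe $n$ independent copies of an outcome $Y$, a treatment $T\in\mathbb R^q$ and covariates $X\in\mathbb R^p$. In matrix form the treatment model is
$$\mathbf T=\mathbf XB^*+\mathbf E,$$
where the rows of $\mathbf E$ are independent $N_q(0,\Sigma)$ vectors, independent of $\mathbf X$, and $\Sigma\succ0$. Ignorability, positivity and the absence of interference give the analysis its causal meaning, but the proofs do not use them.

A scalar variable and its column of observations share a symbol. For $u,v\in\mathbb R^n$, write $uv$ for the entrywise product, $\bar u$ for the mean, and
$$\|u\|_n^2=\frac1n\sum_iu_i^2,\qquad \operatorname{sd}(u)=\|u-\bar u\|_n .$$
The norm of a matrix is its operator norm. "With high probability" means with probability tending to one.

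## 3 Double Screening Prior Adaptive Lasso

### 3.1 Independence and conditional independence screening

The first screening step supplies, for each $k$, a conditioning vector $Z_k$. It consists of $T$ and the retained covariates other than $X_k$. As in the theory of Chen and Zhou, the $Z_k$ are treated as given, and the target is the nonempty set
$$\mathcal A=\{k: X_k\text{ and }Y\text{ are not conditionally independent given }Z_k\}.$$

Let $f_k(Z_k)=\mathbb E(X_k\mid Z_k)$ and $g_k(Z_k)=\mathbb E(Y\mid Z_k)$. The estimate $\hat f_k$ is computed from the observations of $(X_k,Z_k)$, and $\hat g_k$ from those of $(Y,Z_k)$. Either may also use independent auxiliary data. At the sample points, put
$$\zeta_k=X_k-f_k,\qquad \xi_k=Y-g_k,\qquad a_k=f_k-\hat f_k,\qquad b_k=g_k-\hat g_k .$$
The true and fitted residual products are $U_k=\zeta_k\xi_k$ and $R_k=(\zeta_k+a_k)(\xi_k+b_k)$. The generalised covariance measure and its estimate are
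$$G_k=\frac{\mathbb EU_k}{\sqrt{\operatorname{var}U_k}},\qquad \hat G_k=\frac{\bar R_k}{\operatorname{sd}(R_k)}.$$
Conditional independence gives $G_k=0$ for $k\notin\mathcal A$. The second screening step keeps the set $\mathcal M$ of the $\min(K,p)$ indices with the largest $|\hat G_k|$, where $K=\lfloor n/\log n\rfloor$.

### 3.2 Prior adaptive lasso

For $\lambda=\lambda(n)>0$ and fixed $\gamma>0$, define
$$\lambda_k=\lambda\left(\frac{\max_l|\hat G_l|}{|\hat G_k|}\right)^{\gamma},\qquad S(B)=\frac1n(\mathbf T-\mathbf XB)'(\mathbf T-\mathbf XB).$$
DSPAL minimises
$$Q(B,\Omega)=\operatorname{tr}\{S(B)\Omega\}-\log\det\Omega+\sum_{k,j}\lambda_k|B_{kj}|$$
over $\Omega\succ0$ and matrices $B$ whose rows outside $\mathcal M$ vanish. A row with $\lambda_k=\infty$ is held at zero.

The criterion is not jointly convex. Call $(\hat B,\hat\Omega)$ a *solution* if each of the two blocks minimises $Q$ given the other, and $Q(\hat B,\hat\Omega)\le Q(0,S(0)^{-1})$. Every global minimiser is a solution. So is any fixed point reached by alternating minimisation from $B=0$, which is the algorithm of Chen and Zhou.

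Write $\hat S=S(\hat B)$ and $W=\frac2n\mathbf X'(\mathbf T-\mathbf X\hat B)\hat\Omega$. The first-order conditions for the two blocks are
$$\hat\Omega=\hat S^{-1},\qquad |W_{kj}|\le\lambda_k\ \text{ for }k\in\mathcal M,\text{ with equality if }\hat B_{kj}\ne0. \tag{1}$$
The comparison with $B=0$ then reads
$$\log\det\hat S+\sum_{k,j}\lambda_k|\hat B_{kj}|\le\log\det S(0). \tag{2}$$

### 3.3 The oracle estimator

The benchmark is the Gaussian maximum likelihood fit on the target covariates. With $\Gamma_n=\mathbf X_{\mathcal A}'\mathbf X_{\mathcal A}/n$, it is
$$\tilde B=\frac1n\Gamma_n^{-1}\mathbf X_{\mathcal A}'\mathbf T,\qquad \tilde S=\frac1n(\mathbf T-\mathbf X_{\mathcal A}\tilde B)'(\mathbf T-\mathbf X_{\mathcal A}\tilde B),\qquad\tilde\Omega=\tilde S^{-1}.$$
So that this fit and the $G_k$ are defined, we assume throughout that $\Gamma=\mathbb E(X_{\mathcal A}X_{\mathcal A}')\succ0$ and $\operatorname{var}U_k>0$.

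## 4 Large Sample Properties

The first four assumptions are numbered as in Chen and Zhou (2023).

**(A1)** $\min_{k\in\mathcal A}G_k\ge2cn^{-\eta}$ for some $c>0$ and $0<\eta\le1/2$.

**(A2)** $\min_{k\in\mathcal A}G_k\ge\max_{k\notin\mathcal A}G_k$.

**(A3)** For each $k$, $\|a_k\|_n^2\|b_k\|_n^2=o_p(n^{-1})$ and $0<\mathbb EU_k^2<\infty$.

**(A4)** $X$ has finite second moments.

**(A5)** For each $k$,
$$V_k:=\mathbb E(\|a_k\xi_k\|_n^2\mid \mathbf Z_k,a_k)+\mathbb E(\|b_k\zeta_k\|_n^2\mid \mathbf Z_k,b_k)=o_p(1),$$
where $\mathbf Z_k$ collects the observations of $Z_k$.

Assumption (A2) follows from (A1). Assumption (A4) is the meaning that Chen and Zhou give to their envelope condition. For fits from auxiliary data, (A5) is exactly the hypothesis $B_f,B_g=o_p(1)$ in Theorem 8 of Shah and Peters (2020).

For arbitrary fits, (A5) holds if the residuals have fourth moments and both mean squared errors are $o_p(n^{-1/2})$, which is the usual way to meet (A3). Indeed, $\|a\xi\|_n^2\le\|a\|_n^2\max_i\xi_i^2$ and $\mathbb E\max_i\xi_i^2\le(n\mathbb E\xi^4)^{1/2}$, and likewise for $b\zeta$.

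Theorem 2 of Chen and Zhou assumes (A1)–(A4) and
$$\lambda n^{1/2}\to0,\qquad \lambda n^{\gamma/2-1}\to\infty,\qquad\gamma>3. \tag{3}$$
It asserts that the rows of $\hat B$ outside $\mathcal A$ vanish with high probability, and that the other parameters share the limit law of maximum likelihood in the true treatment model. Three points have to be made explicit.

* *The "true" model is the model on $X_{\mathcal A}$.* Their limiting problem is minimised over matrices vanishing outside $\mathcal A$. The other reading fails (Example 1).
* *Assumption (A5) holds.* Their Lemma 2 invokes the theorem of Shah and Peters just mentioned. Assumption (A3) alone is insufficient (Example 2).
* *The law of $(Y,T,X)$ does not depend on $n$.* Their proof takes a limit in fixed dimension and treats the weights on $\mathcal A$ as bounded. The claim can fail for shrinking signals or unrestricted $p$ (Examples 3 and 4).

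We begin with the screening statistics.

**Theorem 1.** *Let the law be fixed, and assume (A1), (A3) and (A5). Then $\hat G_k\to_pG_k$ for every $k$, and $\hat G_k=O_p(n^{-1/2})$ for $k\notin\mathcal A$. Hence, with high probability, every index in $\mathcal A$ is ranked above every other index and $\mathcal A\subseteq\mathcal M$.*

The main result follows. Its tuning condition is weaker than (3) by a factor of $n$.

**Theorem 2.** *Let the law be fixed, and assume (A1)–(A5), $\lambda n^{1/2}\to0$ and $\lambda n^{\gamma/2}\to\infty$. Then a global minimiser exists with high probability, and every solution has the following properties.*

*(i) With high probability, $\hat B_{kj}=0$ for all $k\notin\mathcal A$ and all $j$.*

*(ii) $\hat B_{\mathcal A}-\tilde B=O_p(\lambda)$ and $\hat\Omega-\tilde\Omega=O_p(\lambda^2)$. Both differences are $o_p(n^{-1/2})$, so $(\hat B_{\mathcal A},\hat\Omega)$ has the same joint limiting distribution as $(\tilde B,\tilde\Omega)$.*

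*(iii) With high probability, $\hat B_{kj}\ne0$ for all $k\in\mathcal A$ and all $j$.*

Part (iii) goes beyond the original theorem. It shows that outcome predictors are retained even when their treatment coefficients are zero.

To identify the limit in (ii), put $B_0=\Gamma^{-1}\mathbb E(X_{\mathcal A}T')$, $e=T-B_0'X_{\mathcal A}$ and $\Sigma_0=\mathbb E(ee')\succeq\Sigma$. Then
$$\tilde B-B_0=\Gamma_n^{-1}\frac1n\sum_iX_{i\mathcal A}e_i',\qquad \tilde S=\frac1n\sum_ie_ie_i'-(\tilde B-B_0)'\Gamma_n(\tilde B-B_0).$$
If $(X_{\mathcal A}e',ee')$ is square integrable, let $(N_1,N_2)$ be centred Gaussian with the same covariance. The central limit theorem and (ii) give
$$\sqrt n\,(\hat B_{\mathcal A}-B_0,\ \hat\Omega-\Sigma_0^{-1})\to_d(\Gamma^{-1}N_1,\ -\Sigma_0^{-1}N_2\Sigma_0^{-1}).$$
If $B^*$ vanishes outside $\mathcal A$, the integrability is automatic and $(B_0,\Sigma_0)=(B^*_{\mathcal A},\Sigma)$.

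Next we let the dimension grow, under uniform versions of the assumptions. Here $C$ is a constant.

**(B1)** $\max_k\|X_k\|_n=O_p(1)$, $\mathbb EU_k^2\le C$ and $\operatorname{var}U_k\ge1/C$. Moreover $\bar U_k$ and $\operatorname{sd}(U_k)$ are consistent uniformly in $k$.

**(B2)** $\max_k\{\sqrt n\|a_k\|_n\|b_k\|_n+V_k+\|a_k\xi_k\|_n+\|b_k\zeta_k\|_n\}=o_p(1)$.

For a fixed law, both follow from (A3)–(A5).

**Theorem 3.** *Let $p\to\infty$, while $q$, $\Sigma$, $\mathcal A$, the law of $(X_{\mathcal A},T)$ and the numbers $G_k>0$, $k\in\mathcal A$, stay fixed. Assume (B1), (B2), $\lambda n^{1/2}\to0$ and*
$$\lambda n^{\gamma/2}/(\log p)^{1+\gamma/2}\to\infty.$$
*Then all conclusions of Theorem 2 hold. In particular, they hold under the original tuning (3) whenever $\log p=O(n^{2/(\gamma+2)})$.*

Finally, Theorem 1 of Chen and Zhou claims exponential error bounds for screening under (A1)–(A3). Theorems 2 and 3 do not need such bounds, and those assumptions do not imply them (Example 5). They hold under stronger conditions.

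**Theorem 4.** *Let the law, $p$ and $\mathcal A$ vary with $n$. Assume (A1) with $\eta<1/2$, $|\mathcal A|\le K$, $\log p=o(n^{1-2\eta})$, $|U_k|\le C$ and $\operatorname{var}U_k\ge1/C$. Assume also that for each $\delta>0$ there is $\kappa_\delta>0$ with*
$$\max_k\mathbb P(\|R_k-U_k\|_n>\delta n^{-\eta})=O(\exp\{-\kappa_\delta n^{1-2\eta}\}).$$
*Then for some $\kappa>0$, outside an event of probability $O(\exp\{-\kappa n^{1-2\eta}\})$,*
$$\max_k|\hat G_k-G_k|\le\tfrac12cn^{-\eta},\qquad \min_{k\in\mathcal A}\hat G_k-\max_{k\notin\mathcal A}|\hat G_k|\ge\tfrac12\min_{k\in\mathcal A}G_k,\qquad \mathcal A\subseteq\mathcal M .$$
*Almost surely, these statements hold for all large $n$.*

## 5 Counterexamples to the Literal Statements

Let $X_1,X_2,\nu\sim N(0,1)$ and $\epsilon\sim N(0,1/2)$ be independent, and set
$$T=(X_1+X_2)/2+\epsilon,\qquad Y=T+X_1+\nu,\qquad Z_1=(T,X_2),\qquad Z_2=(T,X_1).$$
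Then $\xi_1=\zeta_1+\nu$ and $\xi_2=\nu$, so $G_1>0$, $\mathcal A=\{1\}$ and $X_2$ is an instrument. Take $\lambda=1/n$ and $\gamma=6$, which satisfy (3). Unless stated otherwise, $\hat f_k=f_k$ and $\hat g_k=g_k$. Every example satisfies (A1)–(A4).

Examples 2 and 3 use the fact that the proof of Theorem 2 needs the screening statistics only through
$$\mathbb P(\mathcal A\subseteq\mathcal M)\to1,\qquad\max_{k\in\mathcal A}\lambda_k=O_p(\lambda),\qquad\min_{k\notin\mathcal A}\lambda_k\to_p\infty. \tag{4}$$
It therefore applies to any set that satisfies (4) in place of $\mathcal A$.

**Example 1 (the benchmark).** If $\hat B_2=0$, then $\hat S\ge\tilde S\to_p3/4$, so $\hat\Omega\le4/3+o_p(1)$. The maximum likelihood estimate of the precision in the generating model tends to $2$. Thus DSPAL cannot both remove the instrument and agree with that estimate.

**Example 2 (omitting (A5)).** Take $\hat g_1=g_1-n$. Assumption (A3) still holds, because $a_1=0$. Now $R_1/n=\zeta_1+U_1/n$, so each of $\sqrt n\hat G_1$ and $\sqrt n\hat G_2$ is asymptotically standard normal. Hence (4) holds for the set $\{1,2\}$, and $\hat B_2\to_p1/2$. The instrument is kept.

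**Example 3 (shrinking signals).** Add $n^{-1/4}X_2$ to $Y$. Then $\xi_2=n^{-1/4}\zeta_2+\nu$ and $\mathcal A=\{1,2\}$, and (A1) holds with $\eta=1/4$. But $\hat G_2=O_p(n^{-1/4})$, so $1/\lambda_2=O_p(n^{-1/2})$ and (4) holds for the set $\{1\}$. Thus $\hat B_2=0$ with high probability, whereas $\tilde B_2\to_p1/2$.

**Example 4 (unrestricted dimension).** Append independent standard normal covariates, with $Z_k=(T,X_1,X_2)$. Given the original data, their statistics $|\hat G_k|$ are independent and identically distributed with unbounded support. If $p$ grows fast enough, at least $K$ of them exceed $|\hat G_1|$ with high probability. The confounder is then lost.

**Example 5 (exponential bounds).** Let $\nu$ have the $t_5$ distribution. Then $\mathbb P(U_1>n)\ge\mathbb P(\zeta_1>1)\mathbb P(\nu>n)$, which is of order $n^{-5}$. Put $L=2\mathbb E|U_1|$. By independence and Markov's inequality, the following event has probability at least a constant times $n^{-5}$: the first entry of $U_1$ exceeds $n$, and the other entries have absolute sum at most $Ln$.

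On this event $|\bar U_1|/\|U_1\|_n\le(1+L)/\sqrt n$, so $\hat G_1=O(n^{-1/2})$ although $G_1>0$ is fixed. Hence $\mathbb P(|\hat G_1-G_1|>cn^{-\eta})$ is not $O(\exp\{-\kappa n^{1-2\eta}\})$ for any $\kappa>0$ and $0<\eta<1/2$.

## 6 Conclusion and Discussion

The oracle property of DSPAL follows from the relations (1) and (2), once the orders of the weights are known. Comparing the estimator with the oracle fit on the same sample avoids any expansion around a population value. Such an expansion is awkward here, because removing an instrument changes the population value itself. Nonconvexity causes no difficulty, since every solution satisfies (1) and (2).

We have proved corrected statements, since the printed ones are false, and we do not claim that the added conditions are the weakest possible. In particular, we have not determined the largest $p$ for which (3) suffices.

For fixed $p$, the first screening step has finitely many possible outputs. A union bound therefore extends Theorem 2 to data-dependent $Z_k$, provided that with high probability the output is one for which the assumptions hold with the same $\mathcal A$. For growing $p$ we have not treated this extension, nor a growing target set in Theorem 3.

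## Appendix

### Proof of Theorem 1

Fix $k$ and drop it from the notation. We have
$$R-U=a\xi+b\zeta+ab. \tag{5}$$
By (A5) and the conditional Markov inequality, $\|a\xi\|_n+\|b\zeta\|_n=o_p(1)$. By (A3), $\|ab\|_n\le\sqrt n\|a\|_n\|b\|_n=o_p(1)$. The mean and standard deviation are 1-Lipschitz for $\|\cdot\|_n$. The law of large numbers for $U$ thus gives $\bar R\to_p\mathbb EU$ and $\operatorname{sd}(R)\to_p\sqrt{\operatorname{var}U}>0$. Hence $\hat G\to_pG$.

Now let $k\notin\mathcal A$. Then $\mathbb EU=0$, so $\bar U=O_p(n^{-1/2})$. Since $Y$ is independent of $X_k$ given $Z$, and $\hat f$ does not use $Y$, the entries of $\xi$ are independent and centred given $(\mathbf Z,a)$. So $\overline{a\xi}$ has conditional second moment at most $V/n$, and is $o_p(n^{-1/2})$. The same holds for $\overline{b\zeta}$ by symmetry. Also $|\overline{ab}|\le\|a\|_n\|b\|_n=o_p(n^{-1/2})$. By (5), $\hat G=O_p(n^{-1/2})$.

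The last assertion follows because $G_k>0$ on $\mathcal A$ and $K\to\infty$. ∎

### Proof of Theorem 2

Theorem 1 and $\lambda n^{\gamma/2}\to\infty$ give (4).

**Step 1: $\hat\Omega$ is bounded.** Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf X$. For every $B$,
$$S(B)\succeq\frac1n\mathbf E'(I-\Pi)\mathbf E\to_p\Sigma,$$
where the limit holds because $\mathbb E(\mathbf E'\Pi\mathbf E)\preceq p\Sigma$. Hence $\hat\Omega=\hat S^{-1}=O_p(1)$. Also, with high probability the function
$$\min_\Omega Q(B,\Omega)=q+\log\det S(B)+\sum_{k,j}\lambda_k|B_{kj}|$$
is continuous and coercive on the feasible $B$, so a global minimiser exists.

**Step 2: exclusion.** By (1), the $j$th column of $(\mathbf T-\mathbf X\hat B)\hat\Omega$ has squared $\|\cdot\|_n$-norm $(\hat\Omega\hat S\hat\Omega)_{jj}=\hat\Omega_{jj}$. The Cauchy–Schwarz inequality gives
$$\max_{k,j}|W_{kj}|\le2\max_k\|X_k\|_n\,\|\hat\Omega\|^{1/2}=O_p(1).$$
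With high probability this is smaller than $\min_{k\notin\mathcal A}\lambda_k$. Then (1) forces every row outside $\mathcal A$ to vanish, which proves (i).

**Step 3: comparison with the oracle.** By (2), $\det\hat S\le\det S(0)$. Every eigenvalue of $\hat S$ is at least $1/\|\hat\Omega\|$, so
$$\|\hat S\|\le\|\hat\Omega\|^{q-1}\det S(0)=O_p(1).$$
Work on the event where (i) holds, $\mathcal A\subseteq\mathcal M$, and $\Gamma_n$ and $\tilde S$ are invertible. Put $\Delta=\tilde B-\hat B_{\mathcal A}$. Then
$$\mathbf T-\mathbf X\hat B=(\mathbf T-\mathbf X_{\mathcal A}\tilde B)+\mathbf X_{\mathcal A}\Delta,$$
and the first term is orthogonal to $\mathbf X_{\mathcal A}$. Therefore $W_{\mathcal A}=2\Gamma_n\Delta\hat\Omega$ and $\hat S=\tilde S+\Delta'\Gamma_n\Delta$. Rearranging,
$$\Delta=\tfrac12\Gamma_n^{-1}W_{\mathcal A}\hat S,\qquad \tilde\Omega-\hat\Omega=\tilde\Omega\,\Delta'\Gamma_n\Delta\,\hat\Omega .$$
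By (1) and (4), $W_{\mathcal A}=O_p(\lambda)$. Since $\Gamma_n\to_p\Gamma\succ0$ and $\tilde S\to_p\Sigma_0\succ0$, part (ii) follows.

**Step 4: inclusion.** Given $\mathbf X$, the entry $\sqrt n\tilde B_{kj}$ is Gaussian with variance $\Sigma_{jj}(\Gamma_n^{-1})_{kk}$, which has a positive limit. Its conditional density is thus bounded by a constant with high probability, so $1/|\sqrt n\tilde B_{kj}|=O_p(1)$. By (ii), $\hat B_{kj}/\tilde B_{kj}\to_p1$, which proves (iii). ∎

### Proof of Theorem 3

Steps 2–4 above apply unchanged once we have (4) and $\hat\Omega=O_p(1)$. We prove these two facts and the existence of a minimiser.

**The weights.** We use Theorem 2.1 of Bercu and Touati (2008). For independent, centred, square integrable variables $D_i$ and $x,y>0$, it gives
$$\mathbb P\Big(\Big|\sum_iD_i\Big|\ge x,\ \sum_i(D_i^2+\mathbb ED_i^2)\le y\Big)\le2e^{-x^2/(2y)}.$$
Take $y=3Cn$ and $x=2\sqrt{y\log p}$. For each $k\notin\mathcal A$, apply the inequality to the entries of $U_k$. Apply it also to those of $a_k\xi_k$ and $b_k\zeta_k$, conditioning as in the proof of Theorem 1.

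By (B1) and (B2), the constraints involving $y$ hold simultaneously with high probability. The remaining failure probabilities sum to at most $6/p$. Moreover, (5), (B1) and (B2) give, uniformly in $k$,
$$\overline{a_kb_k}=o_p(n^{-1/2}),\qquad \bar R_k=\mathbb EU_k+o_p(1),\qquad \operatorname{sd}(R_k)=\sqrt{\operatorname{var}U_k}+o_p(1).$$
Hence $\max_{k\notin\mathcal A}|\hat G_k|=O_p(\sqrt{\log p/n})$, and $\hat G_k\to_pG_k$ on $\mathcal A$. The tuning conditions imply $\log p=o(n)$. They therefore yield (4), together with
$$\log p\big/\min_{k\notin\mathcal A}\lambda_k\to_p0. \tag{6}$$

**The determinant.** Fix a set $J$ of $\min(K,p)$ covariates. Let $d_{jJ}$ be the Euclidean distance from the $j$th column of $\mathbf T$ to the span of $\mathbf X_J$ and the other columns of $\mathbf T$. Put $\tau_j^2=1/(\Sigma^{-1})_{jj}$.

Given $\mathbf X$ and those other columns, $d_{jJ}^2/\tau_j^2$ is noncentral chi-squared, with at least $n-K-q\ge n/2$ degrees of freedom for large $n$. Its Laplace transform at $p$ is at most $(1+2p)^{-n/4}$. Markov's inequality gives
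$$\mathbb P(d_{jJ}^2\le n\tau_j^2/p)\le e^np^{-n/4}.$$
There are at most $qp^K$ pairs $(j,J)$, and $qe^np^{K-n/4}\to0$. If $B$ is supported on the rows in $J$, Gram–Schmidt orthogonalisation of the residual columns gives $\det S(B)\ge\prod_j(d_{jJ}^2/n)$. So, with high probability,
$$\det S(B)\ge p^{-q}\prod_j\tau_j^2\quad\text{for every }B\text{ with at most }K\text{ nonzero rows}. \tag{7}$$
A global minimiser now exists as in Step 1.

**The precision matrix.** Put $h=\sum_{k\notin\mathcal A}\sum_j|\hat B_{kj}|$. By (2) and (7), $h\min_{k\notin\mathcal A}\lambda_k=O_p(\log p)$, so $h=o_p(1)$ by (6). For every unit vector $v\in\mathbb R^q$, the triangle inequality and the optimality of least squares give
$$(v'\hat Sv)^{1/2}\ge\|(\mathbf T-\mathbf X_{\mathcal A}\hat B_{\mathcal A})v\|_n-h\max_k\|X_k\|_n\ge(v'\tilde Sv)^{1/2}-o_p(1),$$
with a remainder that does not depend on $v$. Since $\tilde S\to_p\Sigma_0\succ0$, we obtain $\hat\Omega=O_p(1)$. ∎

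### Proof of Theorem 4

This is the usual union-bound argument for sure screening. Put $t=\delta n^{-\eta}$. Apply Hoeffding's inequality to the bounded variables $U_k$ and $U_k^2$, and use the assumption on $R_k-U_k$. Since $\log p=o(n^{1-2\eta})$, there is $\kappa>0$ such that, outside an event of probability $O(\exp\{-\kappa n^{1-2\eta}\})$,
$$|\bar U_k-\mathbb EU_k|\le t,\qquad\big|\|U_k\|_n^2-\mathbb EU_k^2\big|\le t,\qquad\|R_k-U_k\|_n\le t\qquad\text{for all }k.$$
The mean and standard deviation are 1-Lipschitz for $\|\cdot\|_n$, and $\operatorname{var}U_k\ge1/C$. Hence, for large $n$, these bounds give $\max_k|\hat G_k-G_k|\le C't$, where $C'$ depends only on $C$.

Choosing $\delta=c/(2C')$ proves the first claim. The second follows from (A1) and $G_k=0$ outside $\mathcal A$, and the third then follows from $|\mathcal A|\le K$. The failure probabilities are summable, so the Borel–Cantelli lemma gives the almost sure statement. ∎
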